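# On network design with a quota: superadditive forests and a constant ratio for undirected Infinite Capacity Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the undirected Infinite Capacity Flow Problem (ICF) we are given a graph with edge prices, supplies and demands, and a required amount $x$. The task is to buy a cheapest set of edges through which $x$ units can be shipped. Even, Kortsarz and Slany gave an $O(\log x)$-approximation and left open whether a constant ratio is possible. Zhao and Xiao recently obtained one for the case in which all the demand must be served. We give a randomized polynomial-time $O(1)$-approximation for every $x$. The amounts may be written in binary, and the required flow is delivered in full.

The result follows from a general reduction from forests to trees. Let $v$ be a superadditive function on vertex sets, and suppose that the values of the components of a forest must add up to a given quota. Assume that, in every graph and after any contractions, one can find in polynomial time a rooted tree of price at most $\alpha b$ that gains as much value as the best rooted tree of price at most $b$. We prove that the forest problem then has a randomized $O(\alpha)$-approximation. This also gives constant ratios for Steiner $k$-Forest with product demands and for Multiroot Quota Tree with outliers.

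Finally, we observe that directed ICF has no $2^{\log^{1-\epsilon}n}$-approximation for any constant $\epsilon>0$, unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$.

# 1 Introduction

## 1.1 Problems

Two kinds of requirements are common in undirected network design. In the Steiner Forest Problem the solution may have many components, and every request must be met. In the $k$-MST Problem the solution is a single tree, but it may choose which requests to meet, provided that it reaches a quota.

The Infinite Capacity Flow Problem (ICF) of Even, Kortsarz and Slany [EKS05] has both features. Some vertices have a supply of a commodity and others have a demand for it. An edge, once bought, carries any amount. A connected component of bought edges therefore ships the minimum of its supply and its demand. The goal is to buy a cheapest forest whose components ship at least $x$ units together.

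The amount shipped by a component is *superadditive*: joining two components never decreases the total. We study the problem obtained by allowing any superadditive function as the value of a component, and call it the Superadditive Quota Forest Problem (SQF).

## 1.2 Applications

Undirected ICF contains Steiner Tree, Steiner Forest, $k$-MST and Point-to-point Connection [EKS05, Appendix A]. The reduction from Steiner Forest uses exponentially large amounts, so it matters that the amounts are binary and that the quota is met exactly.

Two further cases of SQF are treated here. In *Product $k$-Forest*, connecting $u$ to $u'$ earns $\phi(u)\psi(u')$, as in gravity models of traffic, and a prescribed total must be earned [BH10]. In *Partial Multiroot Quota Tree*, a vertex is satisfied if its component holds enough prize, and the satisfied vertices must reach a prescribed total profit. For example, one may ask for a cheapest forest in which at least $x$ vertices belong to trees with at least $L$ vertices.

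## 1.3 Previous Results

Even *et al.* [EKS05] gave a greedy $O(\log x)$-approximation for undirected ICF. They pointed out that a constant ratio might be possible (their Section 1.2). They also asked for a strong lower bound for ICF (their Section 9).

Later work concerns the case in which $x$ equals the total demand, known as Generalized Point-to-point Connection. Logarithmic ratios for this case appear in [HKKN16, FSS25, NV25], and Zhao and Xiao [ZX26] obtained the ratio $8+\epsilon$. Their theorem covers any *disjointness-compliable* family of cuts, given an approximation algorithm for a local tree problem. It also gives the ratio $8+\epsilon$ for Multiroot Quota Tree when every root must be satisfied.

Such covering problems are the instances of SQF in which every component has value $0$ or $-1$ and the quota is $0$. General ICF is not of this form. Two components may each have an acceptable shortage while their combined shortage is too large. To our knowledge, $O(\log x)$ is still the best ratio known when $x$ is smaller than both the total supply and the total demand.

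For a single rooted tree with a quota on vertex weights, the ratio $2+\epsilon$ is known [FSS25], following [JMP00, G05]. Steiner $k$-Forest with arbitrary pairs is a case of SQF that is related in hardness to Densest $k$-Subgraph [HJ06], and only polynomial ratios are known for it [C26]. For product demands, Bateni and Hajiaghayi [BH10] gave a bi-criteria approximation scheme in the Euclidean plane. We know of no earlier constant ratio in general graphs.

Directed ICF contains the Directed Steiner Tree Problem and inherits its polylogarithmic hardness (see [CLL25]).

## 1.4 Results

By a *randomized $\rho$-approximation* we mean a polynomial-time algorithm that always returns a feasible solution, whose price is at most $\rho$ times the optimum with probability at least $1-2^{-n}$. Here $n$ is the number of vertices.

An *$\alpha$-tree oracle* receives an arbitrary priced graph on the vertex set, a contraction, a root and a budget $b$. It returns one rooted tree of price at most $\alpha b$ that gains at least as much value as every rooted tree of price at most $b$. The precise definition is in Section 2.

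**Theorem 1.1** *SQF has a randomized $O(\alpha)$-approximation whenever its value function can be evaluated in polynomial time and has a polynomial-time $\alpha$-tree oracle. The hidden constant is absolute.*

Thus allowing many components costs only a constant factor, whatever the value function is. The usual greedy algorithm loses a factor logarithmic in the quota. The constant in our proof is large (we bound it by $4\cdot10^5$), and we have not tried to reduce it.

**Theorem 1.2** *Undirected ICF, with an arbitrary required flow and with amounts in binary, has a randomized $O(1)$-approximation. With $q$ commodities and a quota on their total flow, the ratio is $O(q)$.*

**Theorem 1.3** *Product $k$-Forest and Partial Multiroot Quota Tree have randomized $O(1)$-approximations in general undirected graphs, with weights in binary.*

Theorem 1.2 answers the first question of [EKS05]. The second has a short answer, obtained by combining their hardness theorem for capacitated networks with a classical transformation.

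**Theorem 1.4** *For every constant $\epsilon>0$, directed ICF has no $2^{\log^{1-\epsilon}n}$-approximation unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$. This holds even if all supplies and demands are $1$ and all of them must be used.*

The proof of Theorem 1.1 uses several known ideas. Reducing edge lengths around active vertices, and paying for this by counting degrees in a forest, comes from [AKR95, GW95]. Zhao and Xiao [ZX26] delete edges from a comparison solution in regions that it does not cross, and we do the same. Buying an object with probability inversely proportional to its price is familiar from online algorithms [M01]. Combining the solutions for two neighboring multipliers is familiar from $k$-MST [CRW01].

The difficulty specific to a quota is that no particular component has to be served, so there is no violated set from which to grow. We let profitable trees decide where to grow. We then show that growth is paid for either by the length of the optimum or by value *beyond the quota*.

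**Organization.** Section 2 defines the problems and the oracle. Section 3 develops two subroutines. Section 4 contains the main algorithm, which either comes within an additive error of the quota or shows that the quota can be exceeded cheaply. Section 5 removes the error and proves Theorem 1.1. Section 6 constructs the oracles for Theorems 1.2 and 1.3. Section 7 proves Theorem 1.4.

# 2 Problem definitions

Let $G=(V,E)$ be an undirected graph with $n$ vertices, $m$ edges and nonnegative integer prices $p(e)$. Parallel edges are allowed. We write $y^+=\max\{y,0\}$. A function on vertices or edges is extended to sets by summation.

A function $v$ from the nonempty subsets of $V$ to the integers is *superadditive* if $v(C\cup C')\ge v(C)+v(C')$ for disjoint $C,C'$. For a set $F$ of edges on $V$, not necessarily contained in $E$, let
$$\mathrm{val}(F)=\sum_{C\text{ a component of }(V,F)}v(C).$$
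Isolated vertices count as components. By superadditivity, merging components never decreases $\mathrm{val}$.

**The Superadditive Quota Forest Problem (SQF).**

**Instance:** A priced graph $G$, a superadditive function $v$ that can be evaluated in polynomial time, and an integer $x\le\mathrm{val}(E)$.

**Goal:** Find $F\subseteq E$ of minimum price with $\mathrm{val}(F)\ge x$.

We denote the minimum price by $\mathrm{OPT}$. In the following special cases, all vertex data are nonnegative integers.

- **Undirected ICF.** Vertex $u$ has supply $c^+(u)$ and demand $c^-(u)$, and $v(C)=\min\{c^+(C),c^-(C)\}$. Then $\mathrm{val}(F)$ is the maximum flow that can be shipped through $F$. With $q$ commodities, $v$ is a sum of $q$ such functions.
- **Product $k$-Forest.** Vertex $u$ has weights $\phi(u)$ and $\psi(u)$, and $v(C)=\phi(C)\psi(C)$.
- **Partial Multiroot Quota Tree.** Vertex $u$ has a prize $\beta(u)$, a threshold $k(u)$ and a profit $\pi(u)$. The value $v(C)$ is the total profit of the vertices $u\in C$ with $k(u)\le\beta(C)$.

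**Classes and gains.** Given an edge set $D$, we call the components of $(V,D)$ *classes*. An edge set $W$ is a *$D$-tree at $r$* if all its edges lie in the component of $r$ in $(V,D\cup W)$. That component is the *span* of $W$. We allow $W$ to be empty or to contain redundant edges. Its *gain* is
$$g_D(W)=\mathrm{val}(D\cup W)-\mathrm{val}(D).$$
The gain depends only on the classes in the span.

**Definition 2.1** *An $\alpha$-tree oracle for $v$ is a deterministic algorithm that receives an edge set $D$ on $V$, a set $E'$ of edges on $V$ with nonnegative rational prices, a vertex $r$ and a budget $b$. It returns a $D$-tree $T\subseteq E'$ at $r$ with $p(T)\le\alpha b$, such that $g_D(T)\ge g_D(W)$ for every $D$-tree $W\subseteq E'$ at $r$ with $p(W)\le b$.*

We may assume that $\alpha$ is a positive integer.

# 3 Preliminaries

Let $B$ be a positive integer, which will be a guess for $\mathrm{OPT}$. Put
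$$t_0=B/2^{\lceil\log_2m\rceil},\qquad E_0=\{e\in E:p(e)\le t_0\}.$$
Then $p(E_0)\le B$. The algorithm maintains a set $E^+\supseteq E$ of available edges and a set $D$ of bought edges, with $E_0\subseteq D\subseteq E^+$. The edges of $E^+\setminus E$ are called *shortcuts*. Every shortcut will have price at least $t_0$.

## 3.1 Trees of large surplus

Fix $\theta>0$. The *surplus* of a $D$-tree $T$ is $\mathrm{sur}(T)=g_D(T)-\theta p(T)$.

Let $U$ be a union of classes and let $r\in U$. The procedure $Best(r,U)$ calls the oracle on the edges of $E^+$ with both ends in $U$, for each budget $t_0,2t_0,4t_0,\dots,8B$. Among the answers and the empty set, it returns one of maximum surplus.

**Claim 3.1** *The tree $T=Best(r,U)$ satisfies $p(T)\le8\alpha B$. If $W\subseteq E^+\setminus E_0$ is a possibly empty $D$-tree at $r$ with span in $U$ and $p(W)\le8B$, then*
$$\mathrm{sur}(T)\ge g_D(W)-2\alpha\theta\,p(W).$$

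**Proof:** The price bound and the case $W=\emptyset$ are immediate. Otherwise $p(W)\ge t_0$, so one of the budgets lies in $[p(W),2p(W))$. The answer for that budget has gain at least $g_D(W)$ and price at most $2\alpha p(W)$. ∎

## 3.2 Shrinking

Besides its price, each edge has a *length* $\ell(e)$. Prices never change, while lengths decrease. Initially $\ell(e)=0$ on $E_0$ and $\ell(e)=p(e)$ on $E\setminus E_0$. Let $d$ be the shortest-path distance for the current lengths, and let $N_\rho(A)=\{u:d(A,u)\le\rho\}$. The distance to the empty set is infinite.

The procedure $Shrink(A,\rho,t)$ does two things.

1. It computes $z(u)=(\rho-d(A,u))^+$ for every vertex, and replaces the length of every edge $uu'$ by $(\ell(uu')-z(u)-z(u'))^+$.
2. For every two vertices that are now at distance zero, it adds to $E^+$ a shortcut between them, of price $t$ and length $0$.

Shortcuts do not affect distances. For $Q\subseteq V$, define the *wear* of an edge $e=uu'$ by
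$$\omega_{Q,\rho}(e)=\min\{\ell(e),\ (\rho-d(Q,u))^++(\rho-d(Q,u'))^+\}.$$
This is the amount by which $Shrink(Q,\rho,t)$ would shorten $e$.

**Lemma 3.2** *In the following statements, $\ell$, $d$ and $\omega$ refer to the moment before a call $Shrink(A,\rho,t)$.*

*(a) After the call, $a\in A$ is at distance zero from every $u$ with $d(a,u)\le\rho$, and from every $a'\in A$ with $d(a,a')\le2\rho$.*

*(b) Let $\rho'\le\rho$, and let $Q_1,\dots,Q_k\subseteq A$ be at pairwise distance at least $2\rho'$. The call shortens each edge $e$ by at least $\sum_j\omega_{Q_j,\rho'}(e)$.*

*(c) Suppose that every class has diameter zero. Let $W$ be a $D$-tree at $r$, and let $d(Q,r)\le\rho'-\sigma$ with $\sigma\ge0$. Then $\omega_{Q,\rho'}(W)\ge\min\{\ell(W),\sigma\}$.*

**Proof:** (a) Let $yy'$ be an edge on a shortest path from $a$ to $u$, with $y$ first. Then $z(y)\ge\rho-d(a,y)\ge\ell(yy')$. On a shortest path from $a$ to $a'$ we have
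$$z(y)+z(y')\ge2\rho-d(a,y)-d(a',y')\ge\ell(yy').$$
In both cases the whole path gets length zero.

(b) Put $z_j(u)=(\rho'-d(Q_j,u))^+\le z(u)$. At each vertex at most one $z_j$ is positive. If at most one set wears $e=uu'$, the statement is clear. Otherwise exactly two sets do, with $z_i(u)>0$ and $z_j(u')>0$ for some $i\ne j$. Since $2\rho'\le d(Q_i,u)+\ell(e)+d(Q_j,u')$, we get $z_i(u)+z_j(u')\le\ell(e)$. So the total wear is at most $\min\{\ell(e),z(u)+z(u')\}$.

(c) Write $\omega=\omega_{Q,\rho'}$, and call $e$ *fully worn* if $\omega(e)=\ell(e)$. If all edges of $W$ are fully worn, we are done. Otherwise some edge $e\in W$ that is not fully worn has an end $u$ that is reachable from $r$ by a path of edges of $D$ and fully worn edges of $W$. Let $P$ be the set of fully worn edges of $W$ on this path. Classes have diameter zero, so $d(r,u)\le\ell(P)$. Hence $\omega(e)\ge\rho'-d(Q,u)\ge\sigma-\ell(P)$, and $\omega(W)\ge\ell(P)+\omega(e)\ge\sigma$. ∎

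## 3.3 A realization lemma

The ends of a shortcut may be far apart in $G$. The next lemma shows that any collection of shortcuts can nevertheless be replaced by original edges at a small total price.

**Lemma 3.3** *Consider a sequence of calls to $Shrink$ with sets $A_1,\dots,A_J$ and radii $\rho_1,\dots,\rho_J$. Let $K\subseteq E^+$, and let $j(e)$ be the call that created the shortcut $e$. In polynomial time one can find $F\subseteq E$ that connects the ends of every edge of $K$, with*
$$p(F)\le B+p(K\cap E)+2\sum_{j=1}^J\rho_j|A_j|+2\sum_{e\in K\setminus E}(\rho_1+\dots+\rho_{j(e)}).$$
*In particular, $\mathrm{val}(F)\ge\mathrm{val}(K)$.*

**Proof:** Let $\ell_j$ be the lengths after call $j$, and let $\ell_0$ be the initial lengths. Let $K_j$ be the set of shortcuts $e\in K$ with $j(e)\ge j$. For $j=J,\dots,0$ we construct $F_j\subseteq E$ that connects the ends of each shortcut in $K_j$. We take $F_J$ to be the set of edges of $E$ with $\ell_J(e)=0$.

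Given $F_j$, use the distances $d$ and the function $z$ from just before call $j$. Call the ends of the shortcuts in $K_j$ *terminals*. Assign every vertex of $N_{\rho_j}(A_j)$ to a nearest vertex of $A_j$, its *center*. The vertices with a common center form a *cell*.

Identify each cell to one node. Let $F'$ be a minimal subset of $F_j$ that connects the required pairs in the resulting graph. Then $F'$ is a forest in that graph, and each of its leaves contains a terminal. Over the non-isolated nodes of a forest, the sum of $\deg-2$ is at most zero. The degrees of the cells therefore sum to at most $2|A_j|$ plus the number of terminals outside the cells.

Whenever an edge of $F'$ has an end $u$ in a cell, add a shortest path from $u$ to its center. Do the same for every terminal in a cell. The required pairs are now connected in $G$.

We have $\ell_{j-1}(uu')\le\ell_j(uu')+z(u)+z(u')$, and $z$ vanishes outside the cells. So each edge end $u$ in a cell adds at most $z(u)+d(A_j,u)=\rho_j$ to the length. Each terminal in a cell adds at most $\rho_j$.

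Finally, add all edges of $E$ with $\ell_{j-1}(e)=0$. They connect the ends of the shortcuts created by call $j-1$. The resulting set $F_{j-1}$ satisfies
$$\ell_{j-1}(F_{j-1})\le\ell_j(F_j)+\rho_j\,(2|A_j|+2|K_j|).$$
Sum over $j$, use $p(F_0)\le\ell_0(F_0)+B$, and return $F=F_0\cup(K\cap E)$. ∎

We call $F$ the *realization* of $K$.

# 4 An algorithm with an additive error

This section presents an algorithm $Explore(B,\Delta)$, where $\Delta>0$, with the following guarantee.

**Lemma 4.1** *Suppose that $\mathrm{OPT}\le B$. With probability at least $1/2$, Algorithm $Explore(B,\Delta)$ returns $D\subseteq E^+$ such that $p(D)\le1745\,\alpha B$ and at least one of the following holds:*

*(i) $\mathrm{val}(D)\ge x-\Delta$;*

*(ii) there is a set $R\subseteq E^+\setminus E_0$ with $p(R)\le8B$ and $\mathrm{val}(D\cup R)\ge x+\Delta$.*

## 4.1 Motivation

Consider a region of radius about $t$ that contains a profitable tree $T$, whose price may be much larger than $t$. If the optimum does not cross the boundary of the region, then $T$ can replace the part of the optimum inside it, and buying $T$ is useful. If the optimum does cross, then $T$ may be useless. In that case, however, shrinking the region shortens the optimum.

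The algorithm cannot tell these cases apart, so it does both. It shrinks the region, and it buys $T$ with probability about $t/p(T)$. The expected expense is $O(t)$, and in either case the expected progress is proportional to $t$.

For one tree to replace the part of the optimum in a region, that part must be connected. We therefore keep a set $H$ of vertices called *hubs*. In the analysis, each component of the optimum that becomes short is attached to a hub by a shortcut, or discarded if it is worth little. The length that the component has lost pays for this.

## 4.2 The algorithm

The algorithm is listed in Figure 1. To *buy* an edge set is to add it to $D$. Let $t_{\max}$ be the first of the numbers $t_0,2t_0,4t_0,\dots$ that is at least $8\alpha B$, so that $t_{\max}<16\alpha B$.

---

**Algorithm** $Explore(B,\Delta)$

Set $\theta=\Delta/(23\alpha B)$, $D=E_0$, $E^+=E$, $H=\emptyset$ and $Y=0$. Initialize the lengths.

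**For** $t=t_0,2t_0,4t_0,\dots,t_{\max}$, perform *round $t$*:

*Hub stage.*

1. Link two hubs if their distance is at most $4t$, and call the resulting connected sets of hubs *groups*. For each group $Q$, draw $s$ uniformly from $[0,t)$ and record the set $U_Q=N_s(Q)$.
2. Call $Shrink(H,2t,t)$. For each group $Q$, buy $|Q|-1$ shortcuts of price $t$ that connect its members. Keep only one member $r_Q$ in $H$.
3. For each group $Q$, compute $T=Best(r_Q,U_Q)$. If $p(T)\le t$, buy $T$ and remove $r_Q$ from $H$; we say that $Q$ *retires*. Otherwise call $Lottery(T,p(T))$.

*Seed stage.*

4. For each vertex $a$, compute $T_a=Best(a,N_{3t}(a))$. Call $a$ *hot* if $\mathrm{sur}(T_a)\ge\theta t$.
5. Choose a maximal set $A$ of hot vertices that are at distance more than $8t$ from each other and from $H$. Its members are the *seeds*.
6. For each seed $a$, call $Lottery(T_a,p(T_a)+t)$.
7. Add $A$ to $H$, and call $Shrink(H,11t,t)$.

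**Return** $D$ and $E^+$.

**Procedure** $Lottery(T,w)$

Buy $T$ with probability $t/w$, and add $t$ to $Y$. If $Y\ge202\,\alpha B$, the whole algorithm **returns** $D$ and $E^+$ immediately.

Figure 1: Algorithm Explore.

---

We call $t$ the *stake* of a lottery and $w$ its *weight*. The lottery is *won* if $T$ is bought. We always have $t\le w\le24\alpha B$ and $p(T)\le w$. When the algorithm returns, $Y\le218\,\alpha B$.

**Claim 4.2** *The shortcuts needed in Step 2 exist, and at the beginning of each stage every class has diameter zero. In a hub stage the sets $U_Q$ are pairwise disjoint unions of classes, and they remain so during the stage. The same holds for the sets $N_{3t}(a)$, $a\in A$, in a seed stage.*

**Proof:** The initial classes have diameter zero. If the classes have diameter zero at the beginning of a stage, then each of the listed sets is a union of classes. The sets are disjoint because different groups are more than $4t$ apart and different seeds are more than $8t$ apart. Every edge bought in the stage has both ends in one of these sets. By Lemma 3.2(a), each set has diameter zero after the call to $Shrink$ in its stage. The claim follows by induction. ∎

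In particular, a purchase in one of these sets does not change gains in another.

## 4.3 The price

**Claim 4.3** *With probability at least $5/6$, the returned set satisfies $p(D)\le1745\,\alpha B$. Moreover, in every run, the realization $F$ of any $K\subseteq E^+$ satisfies*
$$p(F)\le6541\,\alpha B+p(K\cap E)+52\,p(K\setminus E).\tag{1}$$

**Proof:** Let $L_t$ be the number of lotteries in round $t$, so that $Y=\sum_t tL_t$. At the end of round $t$ there are exactly $L_t$ hubs.

In round $2t$, a group $Q$ spends at most $2t|Q|$ on connecting its members and on retiring. These expenses total at most $2Y\le436\,\alpha B$. The expected expense of a lottery, given the past, is at most its stake. So the lotteries cost at most $218\,\alpha B$ in expectation, and at most $1308\,\alpha B$ with probability at least $5/6$. Adding $p(E_0)\le B$ proves the first statement.

For the second, apply Lemma 3.3. Step 7 of round $t$ and Step 2 of round $2t$ contribute at most $(11t+4t)L_t$ to $\sum_j\rho_j|A_j|$. This sum is therefore at most $15Y$, and $B+30Y\le6541\,\alpha B$. The radii used up to the end of round $t$ sum to less than $26t$, and the shortcuts created in that round have price $t$. ∎

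## 4.4 The reference solution

Assume that $\mathrm{OPT}\le B$, and fix an optimal solution $F^*$. For the analysis we maintain an edge set $R$, initially $F^*\setminus E_0$. The algorithm does not know $R$. We also let all the rounds run to completion, even if the algorithm has already returned.

A *piece* is a nonempty set consisting of all edges of $R$ in one component of $(V,D\cup R)$. That component is its span, and the piece is a $D$-tree at each vertex of its span. Deleting a piece $W$ from $R$ decreases $\mathrm{val}(D\cup R)$ by exactly $g_D(W)$. A piece is *free* if its span contains no hub.

A group $Q$ is *blocked* if, at the end of Step 1, either some edge of $R$ has exactly one end in $U_Q$, or the span of some free piece meets $U_Q$.

Suppose that $Q$ is not blocked. Then every piece whose span meets $U_Q$ lies inside $U_Q$, and its span contains a member of $Q$. After Step 2, the edges of $R$ in $U_Q$, if there are any, therefore form a single piece whose span contains $r_Q$.

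In the seed stage, pieces and their spans are always taken as they are at Step 4. A free piece is *short* if its length at that moment is at most $3t$. The set $R$ is updated by three rules.

- **(R1)** When a tree is bought in Step 3 for an unblocked group $Q$, delete all edges of $R$ in $U_Q$.
- **(R2)** Immediately after Step 4, delete every short piece whose span contains no hot vertex.
- **(R3)** After Step 7, consider each undeleted piece that was free at Step 4 and now has length less than $2t$. Unless its span now contains a hub, add to $R$ a shortcut of price $t$ from its span to a hub.

The pieces deleted by (R2) and those considered by (R3) are called *charged*. A seed $a$ is *blocked* if the span of a piece that survives (R2) meets $N_{3t}(a)$. A lottery is blocked if its group or seed is blocked.

**Claim 4.4** *The shortcuts needed in (R3) exist. Every short piece is either deleted or has length zero after Step 7. At the beginning of round $t$, every free piece has length at least $t$.*

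**Proof:** A short piece that survives (R2) has a hot vertex $a$ in its span. By the maximality of $A$, this vertex is within distance $8t$ of the set used in Step 7. By Lemma 3.2(c) with $\sigma=3t$, the piece gets length zero. By Lemma 3.2(a), the vertex $a$ ends at distance zero from a hub.

A piece considered by (R3) that is not short has lost length in Step 7. Hence one of its edges had an end within distance $11t$ of a hub, and that end is now at distance zero from the hub. In both cases the shortcut exists.

The last statement holds in the first round, because all edges of $R$ have length more than $t_0$. During a seed stage no hub is removed, and the surviving pieces can only merge. After (R3), each of them is connected to a hub or has length at least $2t$. So the statement holds in the next round. ∎

Only edges of length zero are added to $R$. Thus $\ell(R)$ never increases. If $\delta_t$ is its decrease in round $t$, then
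$$\sum_t\delta_t\le B.\tag{2}$$
Let $b_t$ be the number of blocked groups in round $t$, and put $X=\sum_t t\,b_t$.

**Claim 4.5** $\mathbb E[X]\le B$.

**Proof:** Condition on the state at the beginning of round $t$. We show that every group $Q$ satisfies
$$t\cdot\Pr[Q\text{ is blocked}]\le\omega_{Q,2t}(R).\tag{3}$$

If the span of a free piece meets $N_t(Q)$, then the right side is at least $t$, by Claim 4.4 and Lemma 3.2(c).

Otherwise $Q$ can be blocked only by a crossing edge. An edge $e=uu'$ with $d(Q,u)\le d(Q,u')$ crosses $U_Q$ exactly when $d(Q,u)\le s<d(Q,u')$. The set of such $s$ in $[0,t)$ has measure at most $\min\{\ell(e),(t-d(Q,u))^+\}\le\omega_{Q,2t}(e)$. A union bound proves (3).

Different groups are more than $4t$ apart. By Lemma 3.2(b), Step 2 decreases $\ell(R)$ by at least $\sum_Q\omega_{Q,2t}(R)$. Now sum over the rounds and use (2). ∎

**Claim 4.6** *Let $k_t$ be the number of charged pieces and $c_t$ the number of blocked seeds in round $t$. Then*
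$$t\,k_t\le\delta_t+t\,b_t,\qquad t\,c_t\le\delta_t+t\,k_t.$$

**Proof:** We show that a charged piece $W$ either loses length at least $t$ during the round, or has a blocked group in its span. Different pieces have disjoint spans, so this gives the first inequality.

If $W$ is not short, it loses more than $t$ in Step 7. Suppose that $W$ is short. There are two cases.

1. Its span contains no vertex that was a hub at the beginning of the round. Every edge bought in the hub stage is connected to such a vertex, and (R1) deletes whole pieces. Hence $W$ was already a free piece at the beginning of the round. By Claim 4.4 it had length at least $t$ then, and all of this length is gone by the end of the round.
2. Its span contains such a vertex. It then contains the whole group $Q$ of that vertex, and $Q$ has retired, since $W$ is free. If $Q$ were unblocked, (R1) would have left no edge of $R$ with an end in $U_Q$. The span would then lie in $U_Q$ and contain no edge of $R$, which is impossible. So $Q$ is blocked.

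For the second inequality, let a seed $a$ be blocked by a piece $W$. If $\ell(W)\ge t$ before Step 7, then $\omega_{\{a\},4t}(R)\ge t$ by Lemma 3.2(c). The seeds are more than $8t$ apart, so by Lemma 3.2(b) there are at most $\delta_t/t$ seeds of this kind.

If $\ell(W)<t$, the span of $W$ lies in $N_{4t}(a)$. This ball contains no hub at Step 4, and it is disjoint from the corresponding ball of every other seed. Thus $W$ is short, hence charged, and it blocks only $a$. There are at most $k_t$ seeds of this kind. ∎

Let $\mathcal E$ be the event $X\le6B$. By Claim 4.5 it has probability at least $5/6$. On this event, Claim 4.6 and (2) give the following bounds.

- **(E1)** $\sum_t t\,k_t\le7B$.
- **(E2)** The edges that ever belong to $R$ have total price at most $B+7B=8B$.
- **(E3)** The blocked lotteries have total stake at most $X+\sum_t t\,c_t\le6B+8B=14B$.

## 4.5 The value

Let $Z$ be the total weight of the unblocked lotteries that have been won so far. We regard a purchase and the accompanying application of (R1) as one step.

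**Claim 4.7** *On the event $\mathcal E$, at all times,*
$$\mathrm{val}(D\cup R)\ge x-\Delta+\theta Z.$$

**Proof:** Initially $\mathrm{val}(D\cup R)\ge x$. Adding edges to $D$ or to $R$ never decreases this quantity. We examine the steps that delete edges or increase $Z$. By (E2), every piece meets the price condition of Claim 3.1.

1. *A tree $T$ is bought for an unblocked group $Q$.* Let $W$ be the deleted piece, or the empty set if there is none. No edge of $D\cup R$ leaves $U_Q$, and $W$ contains all edges of $R$ in $U_Q$. So the value changes by
$$g_D(T)-g_D(W)\ge\theta p(T)-2\alpha\theta\,p(W),$$
by Claim 3.1. If $T$ was won in a lottery, then $p(T)$ is the increase of $Z$.

2. *Rule (R2) deletes a piece $W$.* Take any vertex $a$ in its span. The span lies in $N_{3t}(a)$, and $a$ is not hot. By Claim 3.1, the loss is
$$g_D(W)\le\mathrm{sur}(T_a)+2\alpha\theta\,p(W)<\theta t+2\alpha\theta\,p(W).$$

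3. *An unblocked seed $a$ wins its lottery.* No edge of $R$ has an end in $N_{3t}(a)$. The value therefore grows by $g_D(T_a)\ge\theta(p(T_a)+t)$, which is $\theta$ times the increase of $Z$.

Each edge is deleted at most once. By (E1) and (E2), the negative terms total at most
$$2\alpha\theta\cdot8B+\theta\cdot7B\le23\,\alpha\theta B=\Delta.\qquad∎$$

**Proof of Lemma 4.1:** Put $M=24\alpha B$, and let $Y'$ be the total stake of the unblocked lotteries held so far. Whether a lottery is blocked is determined before its coin is tossed.

An unblocked lottery increases $Z/M$ by a random amount $\xi\in[0,1]$ with conditional mean $t/M$. Since $e^{-\xi}\le1-\xi/2$ on $[0,1]$, the conditional mean of $e^{-\xi}$ is at most $e^{-t/(2M)}$. Hence $\exp(Y'/(2M)-Z/M)$ is a nonnegative supermartingale with initial value $1$. By Markov's inequality, with probability at least $1-e^{-2}$ we have
$$Z\ge Y'/2-2M\tag{4}$$
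at the moment when the algorithm returns.

The event $\mathcal E$, inequality (4), and the price bound of Claim 4.3 hold together with probability at least $1-\frac16-e^{-2}-\frac16>\frac12$. Assume that they do.

Suppose first that the algorithm returns from a lottery. By (E3), $Y'\ge202\,\alpha B-14B\ge188\,\alpha B$. So (4) gives $Z\ge46\,\alpha B$, that is, $\theta Z\ge2\Delta$. By Claim 4.7 and (E2), the current set $R$ satisfies (ii).

Otherwise the algorithm completes round $t_{\max}$. At the beginning of that round there are no free pieces, by Claim 4.4 and because $\ell(R)\le B<t_{\max}$. No group is blocked in that round, because $X\le6B<t_{\max}$. Every group retires, because its tree has price at most $8\alpha B\le t_{\max}$. Thus (R1) deletes all of $R$, and $R$ stays empty. Claim 4.7 now gives (i). ∎

# 5 Meeting the quota exactly

## 5.1 Greedy completion

Outcome (ii) of Lemma 4.1 is useful because a greedy algorithm that aims above the quota reaches the quota at small cost.

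The procedure $Complete$ receives sets $E_0\subseteq D\subseteq E^+$ and repeats the following step while $\mathrm{val}(D)<x$. It calls the oracle on $E^+$ for every root and each budget $t_0,2t_0,\dots,8B$. Among the answers of positive gain, it buys one that maximizes the ratio of gain to price. If there is no such answer, it stops. Each step merges classes, so there are fewer than $n$ steps.

**Lemma 5.1** *Suppose that $\mathrm{val}(D)\ge x-2\Delta$, and that some $R\subseteq E^+\setminus E_0$ satisfies $p(R)\le8B$ and $\mathrm{val}(D\cup R)\ge x+\Delta$. Then $Complete$ reaches value at least $x$ and spends at most $40\,\alpha B$.*

**Proof:** While $\mathrm{val}(D)<x$, the gains of the pieces of $R$ with respect to the current $D$ add up to more than $\Delta$. So some piece $W$ has $g_D(W)/p(W)\ge\Delta/(8B)$. One of the budgets lies in $[p(W),2p(W))$. For that budget and a root in the span of $W$, the oracle returns a tree of positive gain and of ratio at least $\Delta/(16\alpha B)$.

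All the steps before the last one gain less than $2\Delta$ in total, so they cost at most $32\,\alpha B$. The last step costs at most $8\alpha B$. ∎

## 5.2 Proof of Theorem 1.1

If the edges of price zero form a feasible solution, return them. Otherwise $\mathrm{OPT}\ge1$ and $x-\mathrm{val}(\emptyset)\ge1$. Let $\Delta_{\max}$ be the least power of two that is at least $x-\mathrm{val}(\emptyset)$. For every power of two $B$ between $1$ and $2p(E)$, do the following.

1. For each $\Delta\in\{\frac12,1,2,\dots,\Delta_{\max}\}$, run $Explore(B,\Delta)$ with independent randomness. Let $D_\Delta\subseteq E^+_\Delta$ be the result, and let $F_\Delta\subseteq E$ be the realization of $D_\Delta$.
2. For each $\Delta<\Delta_{\max}$, run $Complete$ in $E^+_\Delta$, starting from $D_\Delta\cup F_{2\Delta}$. Let $F'_\Delta\subseteq E$ be the realization of the result.

Return the cheapest feasible set among $E$ and all the sets $F_\Delta$ and $F'_\Delta$.

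For the analysis, fix $B$ with $\mathrm{OPT}\le B<2\,\mathrm{OPT}$. Call a run *close* if it satisfies the price bound and condition (i) of Lemma 4.1. Call it *promising* if it satisfies the price bound and condition (ii). For a close run, (1) gives
$$p(F_\Delta)\le(6541+52\cdot1745)\,\alpha B=97281\,\alpha B.$$

Condition (i) always holds for $\Delta_{\max}$, so that run is close with probability at least $1/2$. Let $\Delta^*$ be the least listed value whose run is close with probability at least $1/4$.

If $\Delta^*=\frac12$, then a close run gives a feasible set $F_{1/2}$, because values are integers.

Otherwise put $\Delta=\Delta^*/2$. The run for $\Delta$ is close with probability less than $1/4$. By Lemma 4.1, it is promising with probability more than $1/4$. So with probability at least $1/16$, the run for $2\Delta$ is close and the run for $\Delta$ is promising. In that case $D_\Delta\cup F_{2\Delta}$ satisfies both hypotheses of Lemma 5.1, by monotonicity of $\mathrm{val}$. Hence $F'_\Delta$ is feasible. Since $F_{2\Delta}\subseteq E$, inequality (1) gives
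$$p(F'_\Delta)\le\big(6541+97281+52(1745+40)\big)\alpha B<2\cdot10^5\,\alpha B.$$

In both cases, with probability at least $1/16$ the output has price at most $4\cdot10^5\,\alpha\cdot\mathrm{OPT}$. Taking the best of $O(n)$ independent repetitions reduces the failure probability to $2^{-n}$.

**Time complexity.** The number of pairs $(B,\Delta)$ is polynomial in the encoding length. A run of $Explore$ has $O(\log(2\alpha m))$ rounds. Each round adds $O(n^2)$ shortcuts and makes $O(n\log(2m))$ oracle calls. All lengths are multiples of $2^{-\lceil\log_2m\rceil}$, so the radii in Step 1 can be drawn from this grid. All probabilities are rationals of polynomial size and can be sampled with exponentially small error. Realization and completion also take polynomial time. ∎

# 6 Tree oracles

All our oracles are built from the following result, of which we need only the ratio $3$.

**Theorem 6.1** *[FSS25] (see also [ZX26, Section 1.2]) For every fixed $\epsilon>0$, the following problem has a polynomial-time $(2+\epsilon)$-approximation. Given an undirected graph with nonnegative edge prices, a root, nonnegative integer vertex weights and a quota, find a cheapest tree that contains the root and whose weight is at least the quota.*

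Fix the input $D,E',r,b$ of an oracle call, and contract the classes. For a tree $T$ in the contracted graph and a weight function $w$ on the classes, let $w(T)$ be the weight of the classes that $T$ spans.

**Claim 6.2** *Given nonnegative integer weights $w$, one can find in polynomial time a tree $Collect(w)$ at $r$, of price at most $3b$, whose weight is at least that of every tree at $r$ of price at most $b$.*

**Proof:** Call a quota *accepted* if the $3$-approximation returns a tree of price at most $3b$. Quota $0$ is accepted, and a quota above the total weight is not. Binary search finds an accepted quota $y$ such that $y+1$ is not accepted. No tree at $r$ of price at most $b$ has weight $y+1$ or more, so we return the tree found for $y$. ∎

Below, $W$ is any tree at $r$ of price at most $b$. A union of trees at $r$ is again a $D$-tree at $r$.

## 6.1 Undirected ICF

**Proof of Theorem 1.2:** For a class $C$, let
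$$w_1(C)=c^+(C)-v(C),\qquad w_2(C)=c^-(C)-v(C)$$
be its unused supply and its unserved demand. Both are nonnegative, and every $D$-tree $T$ satisfies
$$g_D(T)=\min\{w_1(T),w_2(T)\}.$$
The union of $Collect(w_1)$ and $Collect(w_2)$ has price at most $6b$, and both of its weights are at least those of $W$. This is a $6$-tree oracle.

With $q$ commodities the gain is a sum of $q$ such minima, and the union of $2q$ trees gives a $6q$-tree oracle. Apply Theorem 1.1. ∎

## 6.2 Product demands and outliers

**Proof of Theorem 1.3:** *Product $k$-Forest.* The gain of a tree that spans a set $S$ of classes is
$$\Gamma(S)=\sum_{C,C'\in S,\ C\ne C'}\phi(C)\psi(C').$$
Let $T_1=Collect(\phi)\cup Collect(\psi)$. Let $T_2=Collect(\psi')$, where $\psi'$ is zero on the classes of $T_1$ and equals $\psi$ elsewhere. Identify each tree with its set of classes, and put
$$I=W\cap T_1,\qquad J=W\setminus T_1,\qquad K=T_1\setminus W,\qquad L=T_2\setminus T_1.$$
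By Claim 6.2 we have $\phi(K)\ge\phi(J)$, $\psi(K)\ge\psi(J)$ and $\psi(L)\ge\psi(J)$. The sets $I,K,L$ are pairwise disjoint. Therefore
$$\begin{aligned}\Gamma(W)&\le\Gamma(I)+\phi(I)\psi(J)+\phi(J)\psi(I)+\phi(J)\psi(J)\\&\le\Gamma(I)+\phi(I)\psi(K)+\phi(K)\psi(I)+\phi(K)\psi(L)\\&\le\Gamma(T_1\cup T_2).\end{aligned}$$
Returning $T_1\cup T_2$ gives a $9$-tree oracle.

*Partial Multiroot Quota Tree.* Let $T_1=Collect(\beta)$ and $y=\beta(T_1)$. For a class $C$, let $w(C)$ be the total profit of the vertices $u\in C$ with $\beta(C)<k(u)\le y$. Let $T_2=Collect(w)$.

Since $\beta(W)\le y$, every vertex newly satisfied by $W$ is counted in $w(W)$. Every vertex counted in $w(T_2)$ is newly satisfied by $T_1\cup T_2$. Hence
$$g_D(W)\le w(W)\le w(T_2)\le g_D(T_1\cup T_2),$$
and we have a $6$-tree oracle. Apply Theorem 1.1 to both problems. ∎

# 7 A hardness result for directed ICF

In directed ICF, flow must follow the directions of the arcs, and we pay for each arc that carries positive flow. In the Minimum Edge Cost Flow Problem (MECF), the arcs also have capacities $c(e)$. There is one source and one sink, and a maximum flow of minimum price is required.

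**Theorem 7.1** *[EKS05, Theorem 9.1] For every constant $\epsilon>0$, directed MECF with polynomially bounded integer capacities has no $2^{\log^{1-\epsilon}n}$-approximation unless $NP\subseteq DTIME(n^{\mathrm{polylog}\,n})$.*

The reduction below is the classical removal of arc capacities (see [AMO93, Section 2.4]). The only point to check is that it preserves fixed prices.

**Proof of Theorem 1.4:** Take an MECF instance with maximum flow value $k$. Give its source supply $k$ and its sink demand $k$. Replace each arc $e=(u,u')$ by a new source $y_e$ of supply $c(e)$, a new sink $z_e$ of demand $c(e)$, and three arcs of infinite capacity:

- the arc $(u,z_e)$, of price $p(e)$;
- the arcs $(y_e,z_e)$ and $(y_e,u')$, of price zero.

Require $x=k+\sum_ec(e)$ units of flow. This equals both the total supply and the total demand.

Consider a feasible flow, and let $f(e)$ be the amount on $(u,z_e)$. The sink $z_e$ is saturated, so $(y_e,z_e)$ carries $c(e)-f(e)$. The source $y_e$ is saturated, so $(y_e,u')$ carries $f(e)$. Thus $0\le f(e)\le c(e)$, and $f$ is a flow of value $k$ in the original network, with the same price. Conversely, these formulas turn any flow of value $k$ in the original network into a feasible ICF solution of the same price.

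All amounts are polynomially bounded. We can therefore replace each source and sink by an ordinary vertex with the appropriate number of unit sources or unit sinks attached by arcs of price zero. The new instance has $n^{O(1)}$ vertices. For large $n$, a ratio of $2^{\log^{1-\epsilon}(n^{O(1)})}$ is at most $2^{\log^{1-\epsilon/2}n}$, and Theorem 7.1 applies. ∎
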